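\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tv}[1]{\left\Vert #1\right\Vert_{TV}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Av}{Av}

\begin{document}

\title{Asymptotic Divisibility of Gaussian Spectral Density Estimation: Two Parts versus Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sample from a centered stationary Gaussian sequence is known to be asymptotically equivalent to a Gaussian scale regression when its spectral density is bounded away from zero and has Sobolev smoothness above $1/2$. We ask whether a different approximating model could cover rougher densities. Let the density be bounded above and away from zero, and let it range over a periodic Besov ball $B^{\alpha}_{p,q}$. We prove that the sample is asymptotically equivalent to two independent copies of some experiment if and only if $\alpha>1/p$, and to $k\geq3$ independent copies if and only if $\alpha>\max(1/p,1/2)$. On H\"older balls with $0<\alpha\leq1/2$, the series can thus be split into two independent, equally informative parts, but not into three. In particular, for $\alpha\leq1/2$ no Gaussian shift, Gaussian scale or Poisson model is asymptotically equivalent to it, however that model depends on the density. The lower bounds are quantitative, and they have the exact order for $k=2$, $p\leq2$ and $1/p<\alpha<1/p+1/2$.
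\end{abstract}

\noindent{\small\textit{Key words and phrases.} Spectral density, Le Cam distance, asymptotic nonequivalence, sample splitting, infinitely divisible experiment, periodogram, Wishart distribution.}

\section{Introduction and main results}

Let $y(1),\ldots,y(n)$ be consecutive values of a real centered stationary Gaussian sequence with spectral density $f$ and autocovariances
\[
\gamma(h)=\gamma_f(h)=\int_{-\pi}^{\pi}e^{\ii h\omega}f(\omega)\,d\omega .
\]
With $\Gamma_n(f)=(\gamma_f(s-t))_{s,t\leq n}$ and a parameter set $\Sigma$, these data form the experiment
\[
\cE_n=\left(N_n(0,\Gamma_n(f)),\ f\in\Sigma\right).
\]
Golubev, Nussbaum and Zhou (2010), cited below as GNZ, assume that
\begin{equation}\label{gnz}
\inf_{f\in\Sigma}\inf_\omega f(\omega)>0,\qquad
\sup_{f\in\Sigma}\sum_h(1+|h|^{2s})\gamma_f^2(h)<\infty\quad\text{for some }s>1/2 .
\end{equation}
Their Theorem 1.1 states that $\cE_n$ is then asymptotically equivalent to observing $n$ independent centered normal variables, whose variances are the averages of $f$ over $n$ equal subintervals of $[-\pi,\pi]$. Under a further condition they pass to white noise with drift $\log f$.

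To see how far such a result can be extended, it is not enough to show that these two particular models fail at smoothness $1/2$. Other variances, another drift or another noise distribution might succeed. We therefore study a property shared by all such candidates: each is equivalent to $k$ independent copies of a smaller experiment, for every $k$. Define
\[
d_k(n)=\inf_{\cF}\Delta\left(\cE_n,\cF^{\otimes k}\right),
\]
where $\Delta$ is Le Cam's distance and $\cF$ runs over \emph{all} experiments with parameter set $\Sigma$. No regularity in $f$ is required of $\cF$. The relation $d_k(n)\to0$ says that the series can be turned into $k$ independent, identically distributed parts, with asymptotically no loss of information.

The periodogram suggests what the answer should be. At a constant spectrum, the score for a peak of width $1/n$ is a centered periodogram ordinate. At the Fourier frequencies in $(0,\pi)$ these ordinates are independent exponentials, and so are infinitely divisible. The ordinates halfway between them, however, contain cross products of Fourier coefficients. In this way the periodogram involves a real $2\times2$ Wishart law with two degrees of freedom, which has a convolution square root but no cube root. A single peak of height $n^{-\alpha}$ is too weak to reveal this, but $n$ such peaks have a joint effect of size $n^{1/2-\alpha}$.

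To state the results, let $e_L(f)_p$ be the $L_p(-\pi,\pi)$-distance from $f$ to the trigonometric polynomials of degree less than $L$. For $\alpha>0$ and $1\leq p,q\leq\infty$, let $|f|_{\alpha,p,q}$ be the $\ell_q$-norm of the sequence $(2^{l\alpha}e_{2^l}(f)_p)_{l\geq0}$. This is a standard form of the periodic Besov seminorm. Fix $M>1$ and $R>0$, and put
\[
\Sigma^{\alpha}_{p,q}=\left\{f\text{ even}:\ M^{-1}\leq f\leq M,\ |f|_{\alpha,p,q}\leq R\right\}.
\]
The Sobolev scale of GNZ corresponds to $p=q=2$, and the H\"older scale (for noninteger $\alpha$) to $p=q=\infty$.

\begin{theorem}\label{th-main}
Let $\Sigma=\Sigma^{\alpha}_{p,q}$.

(i) We have $d_2(n)\to0$ if and only if $\alpha>1/p$.

(ii) For each $k\geq3$, we have $d_k(n)\to0$ if and only if $\alpha>\max(1/p,1/2)$.
\end{theorem}

The negative statements follow from bounds that are uniform in $k$. They remain true if a small proportion of additional observations may be used to produce the $k$ parts. Write $\delta(\cE,\cG)$ for the deficiency incurred in simulating $\cG$ from $\cE$.

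\begin{theorem}\label{th-lower}
Let $\Sigma\supset\Sigma^{\alpha}_{p,q}$. There are $c>0$ and $n_0$, depending only on $\alpha,p,q,M,R$, such that for $n\geq n_0$, $n\leq m\leq(1+c)n$ and every experiment $\cF$,
\begin{align}
\max\left\{\delta(\cE_m,\cF^{\otimes k}),\,\delta(\cF^{\otimes k},\cE_n)\right\}&\geq c\min(1,n^{1/2-\alpha})\quad\text{for all }k\geq3,\label{low3}\\
\max\left\{\delta(\cE_m,\cF^{\otimes k}),\,\delta(\cF^{\otimes k},\cE_n)\right\}&\geq c\min(1,n^{1/p-\alpha})\quad\text{for all }k\geq2.\label{low2}
\end{align}
In particular, the right sides are lower bounds for $d_k(n)$.
\end{theorem}

An experiment is called \emph{infinitely divisible} if it is equivalent to a $k$-th power for every $k$. By sufficiency of sums, this holds for every Gaussian shift and every Poisson process experiment. It also holds for independent observations $N(0,\sigma_j^2(f))$ with arbitrary variance functions. Indeed the squares are sufficient, and each square is the sufficient sum of $k$ independent gamma variables of shape $1/(2k)$.

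\begin{corollary}\label{cor}
Let $\Sigma\supset\Sigma^{\alpha}_{p,q}$ with $\alpha\leq\max(1/p,1/2)$. Then $\cE_n$ is not asymptotically equivalent to any sequence of infinitely divisible experiments, nor to any sequence of i.i.d.\ models with at least three observations.
\end{corollary}

So the smoothness index in (\ref{gnz}) cannot be lowered to $1/2$ by any choice of target among these models. A reduction to exactly two i.i.d.\ observations needs far less, and it can be carried out explicitly.

\begin{theorem}\label{th-half}
(i) Let $\Sigma$ consist of even $2\pi$-periodic functions with values in $[M^{-1},M]$ and modulus of continuity at most $w$. Then for large $n$
\[
d_2(n)\leq C_M\left(w(n^{-1/6})+n^{-1/6}\right)(\log n)^{1/2}.
\]

(ii) Let $\Sigma=\Sigma^{\alpha}_{p,q}$ with $p\leq2$ and $1/p<\alpha<1/p+1/2$. Then $d_2(n)$ has the exact order $n^{1/p-\alpha}$.
\end{theorem}

Above the thresholds of Theorem \ref{th-main}, we determine the order of $d_k(n)$ only in the case (ii) just stated. The following remarks relate the results to earlier work.

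\textbf{1.} \textit{Nonequivalence at low smoothness.} For regression and density estimation, the white noise approximations of Brown and Low (1996) and Nussbaum (1996) break down at smoothness $1/2$; see Brown and Zhang (1998). Ray and Schmidt-Hieber (2018) give sharp rates in the density case for H\"older smoothness in $(1/2,1]$. Those lower bounds use many small independent perturbations, as we do, but they compare Bayes risks in two specified models. For densities, an infinitely divisible approximation exists at every positive H\"older smoothness, namely the Poisson model (Low and Zhou (2007)). Corollary \ref{cor} shows that spectral densities have no such substitute. The positive theory of GNZ has been extended to locally stationary series by Butucea, Meister and Rohde (2024). We know of no earlier lower bound for $\cE_n$ that holds against all powers.

\textbf{2.} \textit{Sample splitting.} GNZ obtain two nearly independent series by deleting a short stretch in the middle of the sample, and they use the divisibility of the gamma law to close their informativity bracket. Cutting in time cannot work for $\alpha\leq1/2$. For small $a>0$, the density $1+an^{-1/2}\cos(\lceil n/2\rceil\omega)$ then belongs to $\Sigma^\alpha_{p,q}$. It can be tested against $f=1$ with nontrivial power in $\cE_n$, but not from two independent series of half the length. We fold the series instead. The underlying decomposition of a centrosymmetric matrix is classical (Cantoni and Butler (1976)); the point to be proved is that its two components are equally informative.

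\textbf{3.} \textit{Squared Gaussian vectors.} That Wishart laws are not infinitely divisible goes back to L\'evy (1948). Griffiths (1984) and Bapat (1989) characterize infinitely divisible Gaussian squares, and Scott and Sokal (2014) study which negative powers of determinants are Laplace transforms. The closest statistical result is that of Dharamshi, Neufeld, Gao, Bien and Witten (2024). They use the Wishart law to show that a single normal vector of dimension at least two, with unrestricted unknown covariance, has no nontrivial exact decomposition into independent parts. In our problem the covariance is Toeplitz, the dimension grows and an approximation error is allowed. The answer then depends on both $k$ and the smoothness.

Section \ref{sec-fold} constructs the two halves. Section \ref{sec-score} shows, with no restriction on the dimension, that approximate divisibility of an experiment passes to its scores. Section \ref{sec-lower} applies this to the periodogram and completes the proofs.

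\paragraph{Conventions.} Sample spaces are Polish, and $\tv{\mu}$ is the total mass of $|\mu|$. For $\cE=(P_f)$ and $\cG=(Q_f)$ we set
\[
\delta(\cE,\cG)=\inf_K\sup_f\tv{KP_f-Q_f},\qquad
\Delta(\cE,\cG)=\max\{\delta(\cE,\cG),\delta(\cG,\cE)\},
\]
where $K$ runs over Markov kernels. Experiments are equivalent if $\Delta=0$, and sequences are asymptotically equivalent if $\Delta\to0$. For matrices and operators, $\Vert\cdot\Vert$ is the Hilbert--Schmidt norm. Constants $C$ do not depend on $n$ or $f$. We write $\Phi_L(\omega)=\sum_{|h|<L}(1-|h|/L)e^{\ii h\omega}$ for the Fej\'er kernel.

\section{The folded experiment}\label{sec-fold}

\subsection{Even and odd parts}

For real $u,v\in L_2(0,\pi)$ put $\langle u,v\rangle_f=\int_0^\pi uvf$. Given a finite dimensional subspace $V$, let $G_{V,f}$ be the law of a centered Gaussian linear functional $X$ on $V$ with $\E X(u)X(v)=\langle u,v\rangle_f$, and let $\cG(V)=(G_{V,f},f\in\Sigma)$. Denote by $\Pi_V$ the orthogonal projection onto $V$ in $L_2(0,\pi)$.

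Until Section \ref{sec-sine} we index the sample by the symmetric set $I_n=\{t-(n+1)/2:1\leq t\leq n\}$. Let $V_+$ and $V_-$ be the spans of $\cos(t\,\cdot)$ and of $\sin(t\,\cdot)$, $t\in I_n$, respectively.

\begin{lemma}\label{lem-fold}
The experiment $\cE_n$ is equivalent to $\cG(V_+)\otimes\cG(V_-)$, and
\[
\Vert\Pi_{V_+}-\Pi_{V_-}\Vert^2\leq1+2\log n .
\]
\end{lemma}

\begin{proof}
The variables
\[
X_+(\cos(t\,\cdot))=\frac{y(t)+y(-t)}{\sqrt8},\qquad X_-(\sin(t\,\cdot))=\frac{y(t)-y(-t)}{\sqrt8}
\]
determine the sample. The two families are uncorrelated, hence independent. Their covariances are $(\gamma(s-t)\pm\gamma(s+t))/4$, which are those of $G_{V_\pm,f}$.

The projections have integral kernels $\pi^{-1}\sum_{t\in I_n}\cos tx\cos tx'$ and $\pi^{-1}\sum_{t\in I_n}\sin tx\sin tx'$. Their difference is $\sin(nu/2)/(\pi\sin(u/2))$ with $u=x+x'$. By symmetry about $u=\pi$, the integral of its square over $(0,\pi)^2$ is at most
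\[
2\pi^{-2}\int_0^\pi u\min(n^2,\pi^2u^{-2})\,du=1+2\log n .\qedhere
\]
\end{proof}

\subsection{Local kernels}

\begin{lemma}\label{lem-local}
Let $V,V'$ be finite dimensional subspaces and let $M^{-1}\leq f_0\leq M$. There is a Markov kernel $K_{f_0}$ such that, whenever $M^{-1}\leq f\leq M$,
\[
\tv{K_{f_0}G_{V,f}-G_{V',f}}\leq C_M\Vert f-f_0\Vert_\infty\Vert\Pi_V-\Pi_{V'}\Vert .
\]
\end{lemma}

\begin{proof}
Let $\Pi_0$ be the projection onto $V$ that is orthogonal for $\langle\cdot,\cdot\rangle_{f_0}$. Given $X$, the kernel returns
\[
X'(v)=X(\Pi_0v)+\zeta(v),\qquad v\in V',
\]
where $\zeta$ is an independent centered Gaussian functional with covariance $\langle u-\Pi_0u,v-\Pi_0v\rangle_{f_0}$.

Put $g=f/f_0-1$. Take a basis $(e_i)$ of $V'$ that is orthonormal for $\langle\cdot,\cdot\rangle_{f_0}$, and let $r_i=e_i-\Pi_0e_i$. In this basis, $G_{V',f}$ and the law of $X'$ have covariance matrices
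\[
A=I+\left(\langle e_i,ge_j\rangle_{f_0}\right),\qquad B=I+\left(\langle\Pi_0e_i,g\Pi_0e_j\rangle_{f_0}\right).
\]
The spectrum of $A$ lies in $[M^{-2},M^2]$. Since
\[
(A-B)_{ij}=\langle\Pi_0(gr_i),e_j\rangle_{f_0}+\langle e_i,gr_j\rangle_{f_0},
\]
Bessel's inequality gives $\Vert A-B\Vert^2\leq4\Vert g\Vert_\infty^2\sum_i\langle r_i,r_i\rangle_{f_0}$.

The map $x\mapsto\sum x_ie_i$ from Euclidean space to $L_2(0,\pi)$ has range $V'$ and operator norm at most $M^{1/2}$. Together with the minimizing property of $\Pi_0$, this yields
\[
\sum_i\langle r_i,r_i\rangle_{f_0}\leq M\sum_i\Vert e_i-\Pi_Ve_i\Vert_2^2
\leq M^2\Vert(I-\Pi_V)\Pi_{V'}\Vert^2\leq M^2\Vert\Pi_V-\Pi_{V'}\Vert^2 .
\]
Now apply Lemma \ref{lem-gauss}(i).
\end{proof}

\subsection{Estimation and globalization}

We remove the dependence on $f_0$ by the method of Nussbaum (1996), also used in GNZ: one independent part supplies an estimator, which selects the kernel for the other part.

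\begin{proof}[Proof of Theorem \ref{th-half}(i)]
Write $x_t=X_+(\cos(t\,\cdot))$, $r=\lfloor n/4\rfloor$ and $L=\lceil n^{1/3}\rceil$. For $0\leq h<L$ and large $n$, define
\[
\hat\gamma(h)=\frac4r\sum_tx_tx_{t+h},
\]
where $t$ runs over the $r$ smallest positive elements of $I_n$. The bias is $r^{-1}\sum_t\gamma(2t+h)$, whose modulus is at most $Cr^{-1/2}$ by the Cauchy--Schwarz and Parseval relations. The matrix of this quadratic form has squared norm at most $16/r$, and the covariance matrix of $(x_t)_{t>0}$ has eigenvalues at most $\pi M/2$. So the variance is at most $C/r$, and $\E|\hat\gamma(h)-\gamma(h)|\leq Cn^{-1/2}$.

Let $\hat f$ be the function
\[
(2\pi)^{-1}\sum_{|h|<L}(1-|h|/L)\hat\gamma(|h|)e^{\ii h\omega}
\]
with its values clipped to $[M^{-1},M]$. The mass of $\Phi_L$ on $u<|\omega|\leq\pi$ is at most $C/(Lu)$. Taking $u=n^{-1/6}$, we obtain
\[
\E_f\Vert\hat f-f\Vert_\infty\leq CLn^{-1/2}+w(u)+C/(Lu)\leq w(n^{-1/6})+Cn^{-1/6}.
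\]

Keep $X_+$, and apply to $X_-$ the kernel $K_{\hat f}$ of Lemma \ref{lem-local} with $V=V_-$ and $V'=V_+$. This is a Markov kernel, because the matrices defining $K_{\hat f}$ are continuous functions of $X_+$. Conditioning on $X_+$ and using Lemma \ref{lem-fold}, we find that the law of the output is within
\[
C_M(1+2\log n)^{1/2}\,\E_f\Vert\hat f-f\Vert_\infty
\]
of $G_{V_+,f}^{\otimes2}$. For the converse, compute $\hat f$ from the first of two copies of $X_+$, and apply to the second copy the kernel with $V=V_+$ and $V'=V_-$. Thus $\Delta(\cE_n,\cG(V_+)^{\otimes2})$ obeys the asserted bound.
\end{proof}

\subsection{An orthogonal map}\label{sec-sine}

Under (\ref{gnz}) no estimator is needed. It suffices to separate the odd and even numbered coefficients of the discrete sine transform. The Toeplitz-minus-Hankel matrix used below is familiar from Bini and Capovani (1983).

\begin{proposition}\label{prop-sine}
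If $\Sigma$ satisfies (\ref{gnz}), then for large $n$
\[
d_2^2(n)\leq\frac Cn\sup_{f\in\Sigma}\sum_{h=1}^{n-1}h^2\gamma_f^2(h).
\]
\end{proposition}

\begin{proof}
Return to the indices $t=1,\ldots,n$. Put $\nu=n+1$, $\lambda_j=\pi j/\nu$ and $\gamma^*(h)=\gamma(h)\mathbf 1\{|h|<n\}$, and define
\[
g(\omega)=\sum_h\gamma^*(h)e^{\ii h\omega},\qquad
G(a,b)=\sum_{s,t\geq1}\gamma^*(s+t)\sin sa\,\sin tb .
\]
The vectors $e_j=(2/\nu)^{1/2}(\sin t\lambda_j)_{t=1}^n$, $1\leq j\leq n$, are orthonormal. We have $\sum_{t\in\mathbb Z}\gamma^*(s-t)\sin t\lambda_j=g(\lambda_j)\sin s\lambda_j$, and $\sin t\lambda_j$ is odd about both $t=0$ and $t=\nu$. Hence $e_j$ is an eigenvector, with eigenvalue $g(\lambda_j)$, of the matrix
\[
\left(\gamma(s-t)-\gamma^*(s+t)-\gamma^*(2\nu-s-t)\right)_{s,t=1}^n .
\]
Reversing the coordinates multiplies $e_j$ by $(-1)^{j+1}$. So the coefficients $x_j$ of the sample in the basis $(e_j)$ satisfy
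\begin{equation}\label{sinecov}
\E x_jx_l=g(\lambda_j)\mathbf 1\{j=l\}+\frac2\nu\left(1+(-1)^{j+l}\right)G(\lambda_j,\lambda_l).
\end{equation}
In particular, the odd and even numbered coefficients are independent.

By (\ref{gnz}), the densities $f$ are uniformly bounded, and $g\to2\pi f$ uniformly in $\omega$ and $f$. Thus $g(\pi)>0$ for large $n$. Introduce an independent variable $x_\nu\sim N(0,g(\pi))$. Since $G(\pi,\cdot)=0$, formula (\ref{sinecov}) then holds for $j,l\leq\nu$.

Let $A$ and $B$ be the covariance matrices of $(x_j)$ and $(x_{j+1})$, where $j\leq n$ is odd. Then
\begin{align*}
\Vert A-B\Vert^2&\leq2\sum_j|g(\lambda_{j+1})-g(\lambda_j)|^2
+\frac{32}{\nu^2}\sum_{j,l}|G(\lambda_{j+1},\lambda_{l+1})-G(\lambda_j,\lambda_l)|^2\\
&\leq\frac C\nu\sum_{h=1}^{n-1}h^2\gamma^2(h)+\frac C{\nu^2}\sum_{s,t\geq1}(s+t)^2\gamma^*(s+t)^2
\leq\frac Cn\sum_{h=1}^{n-1}h^2\gamma^2(h).
\end{align*}
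In the second step we extended the sums to all $j,l$ modulo $2\nu$, and used the discrete Parseval identity and $|e^{\ii\pi h/\nu}-1|\leq\pi|h|/\nu$.

The spectrum of $A$ lies between $2\pi\inf f$ and $2\pi\sup f$. By Lemma \ref{lem-gauss}(i), $\cE_n$ is within $C\Vert A-B\Vert$ of the experiment that consists of two independent copies of $(x_j:j\leq n\text{ even})$, together with $x_\nu$ if $n$ is odd. The experiment given by $x_\nu$ is infinitely divisible, so in both cases the result is equivalent to a square.
\end{proof}

\section{Divisibility of scores}\label{sec-score}

In this section all objects depend on $n$, and limits are taken as $n\to\infty$, possibly along a subsequence. Let $\eta>0$ tend to zero, and let $\cJ$ be a set of $J$ consecutive integers. The number $J$ may grow at any rate. For $x,x'\in\mathbb R^{\cJ}$ and $\theta\in\{-1,1\}^{\cJ}$ put
\[
(x,x')_J=J^{-1}\sum_jx_jx_j',\qquad|x|_J^2=(x,x)_J,\qquad[\theta,x]=J^{-1/2}\sum_j\theta_jx_j .
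\]
Write $\Av$ for the uniform average over $\theta$. For an $\mathbb R^{\cJ}$-valued measure $\sigma=s\lambda$, with density $s$ relative to a positive measure $\lambda$, let $\tv\sigma=\int|s|_J\,d\lambda$. We say that a family of laws $(\mu_\theta)$, indexed by $\{-1,1\}^{\cJ}\cup\{0\}$, \emph{has derivative} $\sigma$ if
\[
\Av\tv{\mu_\theta-\mu_0-\eta[\theta,\sigma]}=o(\eta).
\]

\begin{lemma}\label{lem-calc}
Suppose $(\mu_\theta)$ has derivative $\sigma$.

(i) It has derivative $\sigma'$ if and only if $\tv{\sigma-\sigma'}\to0$.

(ii) If $K$ is a Markov kernel and $\max_\theta\tv{K\mu_\theta-\mu'_\theta}=o(\eta)$, where the maximum includes $\theta=0$, then $(\mu'_\theta)$ has derivative $K\sigma$.

(iii) If a bounded number of families $(\mu^{i}_\theta)$ have derivatives $\tau_i\mu^i_0$ of bounded norm, then their product has derivative $\left(\sum_i\tau_i(x_i)\right)\bigotimes_i\mu_0^i$.
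\end{lemma}

\begin{proof}
Part (i) follows by integrating Khintchine's inequality $3^{-1/2}|x|_J\leq\Av|[\theta,x]|\leq|x|_J$. Part (ii) holds because kernels are linear and contract total variation.

For (iii), put $D_i=\mu_\theta^i-\mu^i_0$, $a_i=\tv{[\theta,\tau_i]\mu_0^i}$ and $b_i=\tv{D_i-\eta[\theta,\tau_i]\mu_0^i}$. Minkowski's inequality gives $\Av a_i^2\leq\tv{\tau_i\mu_0^i}^2\leq C$. Since $\tv{D_i}\leq\eta a_i+\min(2,b_i)$, we have
\[
\Av\tv{D_i}^2\leq2\eta^2\Av a_i^2+4\Av b_i=o(\eta).
\]
In the expansion of $\bigotimes_i(\mu_0^i+D_i)$, the terms with at least two factors $D_i$ therefore have average norm $o(\eta)$. The terms with one such factor give the stated derivative.
\end{proof}

It is classical that a Markov kernel acts on scores by conditional expectation; see Le Cam and Yang (1988). We use this to show that a score changes little under a kernel that can nearly be reversed.

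A law on a Euclidean space is called \emph{$\ell$-divisible} if it is the $\ell$-fold convolution of a probability measure, which we call a root.

\begin{proposition}\label{prop-score}
Let $(P_\theta)$ and $(P'_\theta)$ satisfy $P_0=P_0'$, and let both have derivative $SP_0$, where $\int S\,dP_0=0$ and $\int|S|_J^4\,dP_0\leq C$. Suppose that $Q_\theta=F_\theta^{\otimes k}$ and
\[
\delta\left((P_\theta),(Q_\theta)\right)=o(\eta),\qquad\delta\left((Q_\theta),(P'_\theta)\right)=o(\eta).
\]
Assume either that $k$ is constant, and put $\ell=k$, or that $k\to\infty$, and put $\ell=3$. Then for each fixed $D\leq J$ there are blocks $W\subset\cJ$ of $D$ consecutive integers such that every weak limit point of the laws of $(S_j)_{j\in W}$ under $P_0$ is $\ell$-divisible.
\end{proposition}

\begin{proof}
Choose kernels $K$ and $K'$ that achieve error $o(\eta)$ in the two deficiencies. Let $Y,X,Y'$ be the Markov chain with $Y\sim P_0$ and transitions $K,K'$. The laws $\bar Q$ of $X$ and $\bar P$ of $Y'$ satisfy
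\begin{equation}\label{nulls}
\tv{\bar Q-Q_0}+\tv{\bar P-P_0}=o(\eta).
\end{equation}
Define $T(X)=\E(S(Y)\mid X)$ and $T'(Y')=\E(T(X)\mid Y')$. By Lemma \ref{lem-calc}(ii), $(Q_\theta)$ has derivative $T\bar Q$, and $(P'_\theta)$ has derivative $T'\bar P$. Part (i) of that lemma gives
\begin{equation}\label{return}
\tv{T'\bar P-SP_0}\to0.
\end{equation}

\emph{Step 1: $T(X)$ is close to $S(Y)$.} Fix $b>0$ and let $S^b=S\mathbf 1\{|S|_J\leq b\}$. By (\ref{return}),
\[
\E\left(S^b(Y'),T(X)\right)_J=\int(S^b,T')_J\,d\bar P=\E|S^b(Y)|_J^2+o(1).
\]
By (\ref{nulls}), $\E|S^b(Y')|_J^2=\E|S^b(Y)|_J^2+o(1)$. Expanding $\E|T(X)-S^b(Y')|_J^2\geq0$, we conclude that $\E|T(X)|_J^2\geq\E|S^b(Y)|_J^2-o(1)$. Hence
\[
\E|S(Y)-T(X)|_J^2=\E|S(Y)|_J^2-\E|T(X)|_J^2\leq Cb^{-2}+o(1).
\]
As $b$ is arbitrary, the left side tends to zero.

\emph{Step 2: $T$ is nearly additive.} Let $T^*=T\mathbf 1\{|T|_J\leq\eta^{-1/2}\}$. By (\ref{nulls}),
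\[
\tv{T\bar Q-T^*Q_0}\leq\eta^{1/2}\E|T(X)|_J^2+\eta^{-1/2}\tv{\bar Q-Q_0}\to0 .
\]
So $T^*Q_0$ is a derivative of $(Q_\theta)$, and $\bar t=\int T^*dQ_0$ satisfies $|\bar t|_J\to0$. Relation (\ref{nulls}) also gives $\int|T^*|_J^2\,dQ_0\leq C$.

Let $\tau_a(x_a)$ be the conditional expectation of $T^*$ under $Q_0$, given the $a$-th of the $k$ coordinates. Lemma \ref{lem-calc}(ii), applied to the coordinate map, shows that each $\tau_aF_0$ is a derivative of $(F_\theta)$. If $k$ is constant, put $U(x)=\sum_{a=1}^k\tau_1(x_a)$. Then $UQ_0$ is a derivative of $(Q_\theta)$ by Lemma \ref{lem-calc}(iii).

Suppose instead that $k\to\infty$. The vectors $\tau_a(x_a)-\bar t$ are the projections of $T^*$ onto mutually orthogonal subspaces of $L_2(Q_0)$, so
\[
\sum_{a=1}^k\int|\tau_a-\bar t|_J^2\,dF_0\leq C .
\]
Thus $\tv{\tau_aF_0}\to0$ for a suitable $a=a_n$, and $(F_\theta)$ has derivative zero. Divide the coordinates into three groups of size $\lfloor k/3\rfloor$ and at most two remaining ones. Let $\tau$ be the conditional expectation of $T^*$ given the first group, and let $U$ be the sum of the values of $\tau$ on the three groups. By Lemma \ref{lem-calc}(ii), and (iii) applied to at most five factors, $UQ_0$ is again a derivative of $(Q_\theta)$.

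In both cases, $U$ has an $\ell$-divisible law under $Q_0$. Moreover $\int|T^*-U|_J\,dQ_0\to0$ by Lemma \ref{lem-calc}(i). With (\ref{nulls}) and Step 1, this shows that $|S(Y)-U(X)|_J\to0$ in probability.

\emph{Step 3: choice of the block.} There are at least $J/(2D)$ disjoint blocks of length $D$ in $\cJ$. Averaging over them, we find one block $W$ with
\[
\E\min\Big\{1,\sum_{j\in W}(S_j(Y)-U_j(X))^2\Big\}\leq\E\min\left\{1,2D|S(Y)-U(X)|_J^2\right\}\to0 .
\]
By (\ref{nulls}), the laws of $(S_j)_{j\in W}$ under $P_0$ and of $(U_j)_{j\in W}$ under $Q_0$ have the same weak limit points. These are $\ell$-divisible by Lemma \ref{lem-closed}.
\end{proof}

\section{Lower bounds}\label{sec-lower}

\subsection{The limiting periodogram}

Let $\sinc x=\sin(\pi x)/(\pi x)$, and consider the mean square convergent series
\[
Z(x)=\sum_{a\in\mathbb Z}\zeta_a\sinc(x-a),
\]
so that $Z(a)=\zeta_a$ at the integers. We use two versions of it.

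In the \emph{interior process}, the $\zeta_a$ are independent standard complex normal variables, with density $\pi^{-1}e^{-|z|^2}$. In the \emph{boundary process}, this holds for $a\geq1$, the variable $\zeta_0$ is an independent real standard normal, and $\zeta_{-a}=\bar\zeta_a$. Parseval's identity on $(-1/2,1/2)$ gives $\sum_a\sinc(x-a)\sinc(x'-a)=\sinc(x-x')$. Therefore
\begin{equation}\label{limcov}
\E Z(x)\overline{Z(x')}=\sinc(x-x'),\qquad
\E Z(x)Z(x')=\begin{cases}0&\text{(interior)},\\ \sinc(x+x')&\text{(boundary)}.\end{cases}
\end{equation}
Put $\mathbf I_D=(|Z(j/2)|^2)_{0\leq j<D}$.

\begin{lemma}\label{lem-int}
For the interior process and each $\ell\geq3$, there is a $D$ such that $\mathbf I_D$ is not $\ell$-divisible.
\end{lemma}

\begin{proof}
Suppose the contrary. By stationarity, the vector $(|Z(j/2)|^2)_{|j|\leq2L}$ is then $\ell$-divisible for every $L$. Tilt its law by $\exp(-L\sum|\zeta_a|^2)$, where the sum is over $|a|\leq L$ with $a\neq0,1$. This divides the variances of those $\zeta_a$ by $1+L$ and keeps all the $\zeta_a$ independent. As $L\to\infty$, the tilted law of $(Z(0),Z(1),Z(1/2))$ tends to the law of
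\[
\left(\zeta_0,\ \zeta_1,\ \tfrac2\pi(\zeta_0+\zeta_1)\right).
\]
By Lemma \ref{lem-closed}, the vector $(|\zeta_0|^2,|\zeta_1|^2,|\zeta_0+\zeta_1|^2)$ is $\ell$-divisible. So is its linear image
\[
\begin{pmatrix}|\zeta_0|^2&\operatorname{Re}\zeta_0\bar\zeta_1\\ \operatorname{Re}\zeta_0\bar\zeta_1&|\zeta_1|^2\end{pmatrix}.
\]
Let $U$ be distributed as a root. By the same lemma, $U$ is almost surely positive semidefinite. Its diagonal entries are stochastically dominated by exponential variables, so all its moments are finite. Its means and covariances are $1/\ell$ times those of the displayed matrix, which gives
\[
\E U_{11}=\E U_{22}=\frac1\ell,\quad\mathrm{Cov}(U_{11},U_{22})=0,\quad\E U_{12}=0,\quad\E U_{12}^2=\frac1{2\ell}.
\]
Thus $0\leq\E\det U=\ell^{-2}-(2\ell)^{-1}$, which forces $\ell\leq2$.
\end{proof}

The interior periodogram does have a square root, since the real and imaginary parts of $Z$ are independent and identically distributed. At the boundary these two parts have different laws, and a finer argument excludes $\ell=2$ as well.

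\begin{lemma}\label{lem-bd}
For the boundary process and each $\ell\geq2$, there is a $D$ such that $\mathbf I_D$ is not $\ell$-divisible.
\end{lemma}

\begin{proof}
Suppose the contrary. Tilt by $\exp(-L\sum_{a=2}^L|\zeta_a|^2)$ and let $L\to\infty$. As before, the squared moduli of
\[
\zeta_0,\qquad\zeta_1,\qquad\zeta_0+\zeta_1-\bar\zeta_1/3
\]
form an $\ell$-divisible vector. Introduce real coordinates by $\zeta_0=u_0$ and $2\zeta_1=u_0+\ii u_1+u_2$. The three squared moduli are then positive multiples of
\[
|u_0+\ii tu_1+t^2u_2|^2=u_0^2+t^2(u_1^2+2u_0u_2)+t^4u_2^2\quad\text{at }t=0,\ 1,\ 1/2 .
\]
After a linear map, we find that
\[
x=(x_1,x_2,x_3)=(u_0^2,\ u_2^2,\ u_1^2+2u_0u_2)
\]
is $\ell$-divisible. Its law, and hence any root, is carried by the closed cone
\begin{equation}\label{cone}
x_1\geq0,\qquad x_2\geq0,\qquad x_3+2\sqrt{x_1x_2}\geq0 .
\end{equation}

The density of $(u_0,u_1,u_2)$ is proportional to $\exp(-(3x_1+x_2+x_3)/4)$. For $a_1,a_2>b>0$ we have
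\[
\int e^{-a_1x_1-a_2x_2-bx_3}\,du_0\,du_1\,du_2=\pi^{3/2}\left(b(a_1a_2-b^2)\right)^{-1/2}.
\]
Multiply a root by $\exp((3x_1+x_2+x_3)/4)$ and by a suitable constant. This gives a positive measure $\mu$ on (\ref{cone}) such that, with $\beta=1/(2\ell)\leq1/4$,
\[
\int e^{-a_1x_1-a_2x_2-bx_3}\,d\mu=\left(b(a_1a_2-b^2)\right)^{-\beta}
=\sum_{r=0}^\infty\frac{\Gamma(\beta+r)}{\Gamma(\beta)\,r!}\,\frac{b^{2r-\beta}}{(a_1a_2)^{\beta+r}} .
\]

Fix $b$ and invert in $(a_1,a_2)$ term by term, as for the bivariate gamma law of Kibble (1941). By uniqueness of Laplace transforms, the $(x_1,x_2)$-marginal of $e^{-bx_3}\mu$ has density
\[
\sum_{r=0}^\infty\frac{b^{2r-\beta}(x_1x_2)^{\beta+r-1}}{\Gamma(\beta)\,r!\,\Gamma(\beta+r)}
=\frac{(x_1x_2)^{(\beta-1)/2}}{\Gamma(\beta)}\,b^{1-2\beta}I_{\beta-1}(2b\sqrt{x_1x_2}),
\]
where $I_{\beta-1}$ is the modified Bessel function.

By (\ref{cone}), the measures $\exp(-b(x_3+2\sqrt{x_1x_2}))\mu$ decrease as $b$ grows. Their marginal densities are continuous on $(0,\infty)^2$, so they decrease at every point. Taking $x_1=x_2=1/2$, we see that
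\[
\psi(b)=\sqrt{2\pi}\,b^{1-2\beta}e^{-b}I_{\beta-1}(b)
\]
is nonincreasing on $(0,\infty)$. On the other hand, the expansion of the Bessel function at infinity (Olver et al.\ (2010), formula 10.40.1) reads
\[
\psi(b)=b^{1/2-2\beta}\left(1-\frac{4(1-\beta)^2-1}{8b}+O(b^{-2})\right).
\]
If $\beta<1/4$, this tends to infinity. If $\beta=1/4$, it equals $1-5/(32b)+O(b^{-2})$ and approaches its limit from below. Both contradict monotonicity.
\end{proof}

\subsection{A family of narrow peaks}

Let $n\leq m\leq2n$, and let $\cJ\subset\{0,\ldots,n\}$ be a set of $J$ consecutive integers. We use the frequencies $\omega_j=\pi j/n$, which are twice as dense as the Fourier frequencies. The de la Vall\'ee Poussin kernel $\Psi=2\Phi_{4n}-\Phi_{2n}$ has degree less than $4n$, and its coefficient of $e^{\ii h\omega}$ is one for $|h|\leq2n$. Define $f_0=1$ and
\[
f_\theta=1+\eta J^{-1/2}\sum_{j\in\cJ}\theta_j\varphi_j,\qquad
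\varphi_j(\omega)=\frac{\Psi(\omega-\omega_j)+\Psi(\omega+\omega_j)}n .
\]

Summing Fej\'er kernels over the grid gives $\sum_{j=0}^{2n-1}|\Psi(\omega-\omega_j)|\leq10n$, so $\sum_{j\in\cJ}|\varphi_j|\leq20$. Also $\Vert\varphi_j\Vert_1\leq12\pi/n$. Hence $\Vert\sum\theta_j\varphi_j\Vert_p\leq C(J/n)^{1/p}$. Since $e_L(f_\theta)_p$ is at most $\Vert f_\theta-1\Vert_p$, and vanishes for $L\geq4n$, we get
\begin{equation}\label{member}
\Vert f_\theta-1\Vert_\infty\leq20\eta,\qquad|f_\theta|_{\alpha,p,q}\leq C\eta\,n^\alpha J^{-1/2}(J/n)^{1/p}.
\end{equation}

Under $f_\theta$, the vector $\xi=(2\pi)^{-1/2}(y(1),\ldots,y(m))$ has law $P_\theta=N_m(0,I+\eta H_\theta)$, where
\[
(H_\theta)_{st}=\frac2{n\sqrt J}\sum_{j\in\cJ}\theta_j\cos((s-t)\omega_j).
\]
Let $H_\theta'$ agree with $H_\theta$ for $s,t\leq n$ and vanish elsewhere. The law $P_\theta'=N_m(0,I+\eta H'_\theta)$ is obtained from $\cE_n$ by rescaling and appending $m-n$ independent standard normals. Put
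\[
Z_{n,j}=n^{-1/2}\sum_{t=1}^n\xi_t\exp\left(\ii\left(t-\tfrac{n+1}2\right)\omega_j\right),\qquad S_j=|Z_{n,j}|^2-1 .
\]

\begin{lemma}\label{lem-peaks}
If $\eta\to0$ and $m/n\to1$, then both $(P_\theta)$ and $(P'_\theta)$ have derivative $SP_0$. Moreover $\int S\,dP_0=0$ and $\int|S|_J^4\,dP_0\leq C$.
\end{lemma}

\begin{proof}
The sum of $|\sum_j\theta_je^{\ii h\omega_j}|^2$ over $h$ modulo $2n$ is $2nJ$. The lags $|h|<m$ cover each residue at most twice, and each lag occurs at most $2n$ times in $H_\theta$. Therefore $\Vert H'_\theta\Vert^2\leq\Vert H_\theta\Vert^2\leq32$.

By Lemma \ref{lem-gauss}(ii), the densities of $P_\theta$ and $P'_\theta$ relative to $P_0$ are $1+\eta s_{H_\theta}$ and $1+\eta s_{H'_\theta}$, up to errors $O(\eta^2)$ in $L_2(P_0)$, uniformly in $\theta$. Direct calculation gives $s_{H_\theta'}=[\theta,S]$. Furthermore,
\[
\Av\int(s_{H_\theta}-s_{H'_\theta})^2\,dP_0=\tfrac12\Av\Vert H_\theta-H'_\theta\Vert^2\leq\frac{2(m^2-n^2)}{n^2}\to0 .
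\]
This proves the first assertion. Under $P_0$, each $Z_{n,j}$ is centered Gaussian with $\E|Z_{n,j}|^2=1$. Since $|S|_J^4\leq J^{-1}\sum_jS_j^4$, the moment statements follow.
\end{proof}

We also record that, under $P_0$,
\begin{equation}\label{fincov}
\E Z_{n,j}\overline{Z_{n,l}}=\kappa_n(j-l),\quad\E Z_{n,j}Z_{n,l}=\kappa_n(j+l),\quad
\kappa_n(u)=\frac{\sin(\pi u/2)}{n\sin(\pi u/(2n))}.
\end{equation}
Here $\kappa_n(u)\to\sinc(u/2)$ for fixed $u$, and $|\kappa_n(u)|\leq\sqrt2/n$ for $n/2\leq u\leq3n/2$.

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem \ref{th-lower}]
Restricting the parameter set cannot increase a deficiency, so we may take $\Sigma=\Sigma^\alpha_{p,q}$. Let $\rho_n$ be the minimum on the right side of the inequality under consideration. If that inequality fails for all $c$ and $n_0$, then along a subsequence there are $m\geq n$, $k$ and $\cF$ with $m/n\to1$ and
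\[
\varepsilon_n:=\max\left\{\delta(\cE_m,\cF^{\otimes k}),\,\delta(\cF^{\otimes k},\cE_n)\right\}=o(\rho_n).
\]
Passing to a further subsequence, assume that $k$ is constant or tends to infinity. Define $\ell$ as in Proposition \ref{prop-score}. Put $\eta=(\varepsilon_n\rho_n)^{1/2}+\rho_n/n$, so that
\[
\varepsilon_n=o(\eta),\qquad\eta=o(\rho_n),\qquad\eta\to0 .
\]

For (\ref{low3}) we have $\ell\geq3$. Take $D$ from Lemma \ref{lem-int}, and let $\cJ=\{j:n/4\leq j\leq3n/4\}$. By (\ref{member}), $|f_\theta|_{\alpha,p,q}\leq C\eta n^{\alpha-1/2}\to0$, so all the $f_\theta$ eventually belong to $\Sigma$. Restrict the experiments to these densities and $f_0$. By Lemma \ref{lem-peaks}, the hypotheses of Proposition \ref{prop-score} hold. For any choice of blocks $W$, relations (\ref{fincov}) and (\ref{limcov}) show that $(S_j+1)_{j\in W}$ converges in law to the vector $\mathbf I_D$ of the interior process. This vector would then be $\ell$-divisible, contrary to Lemma \ref{lem-int}.

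For (\ref{low2}) we have $\ell\geq2$. Take $D$ from Lemma \ref{lem-bd}, and let $\cJ=\{0,\ldots,D-1\}$. Now (\ref{member}) gives $|f_\theta|_{\alpha,p,q}\leq C_D\eta n^{\alpha-1/p}\to0$, and Proposition \ref{prop-score} applies with $W=\cJ$. By (\ref{fincov}), the limit of $(S_j+1)_{j\in W}$ is the vector $\mathbf I_D$ of the boundary process. This contradicts Lemma \ref{lem-bd}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-main} and Corollary \ref{cor}]
The necessity of both conditions, and the corollary, follow from Theorem \ref{th-lower} with $m=n$. If $\alpha>1/p$, then Lemma \ref{lem-besov}(i) and Theorem \ref{th-half}(i) give $d_2(n)\to0$. If $\alpha>\max(1/p,1/2)$, then (\ref{gnz}) holds by Lemma \ref{lem-besov}(ii). The theorem of GNZ then provides an asymptotically equivalent Gaussian scale model. That model is infinitely divisible, so $d_k(n)\to0$ for every $k$.
\end{proof}

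\begin{proof}[Proof of Theorem \ref{th-half}(ii)]
The lower bound is (\ref{low2}). For the upper bound, apply Lemma \ref{lem-besov}(ii), where now $\alpha'=\alpha-1/p+1/2\in(1/2,1)$. Summation over dyadic ranges gives $\sum_{h=1}^{n-1}h^2\gamma_f^2(h)\leq Cn^{2-2\alpha'}$. Proposition \ref{prop-sine} yields $d_2(n)\leq Cn^{1/2-\alpha'}=Cn^{1/p-\alpha}$.
\end{proof}

\section{Appendix: auxiliary results}

\subsection{Gaussian laws}

\begin{lemma}\label{lem-gauss}
(i) Let $A,B$ be covariance matrices, and let the spectrum of $A$ lie in $[M^{-1},M]$. Then $\tv{N(0,A)-N(0,B)}\leq C_M\Vert A-B\Vert$.

(ii) Let $H$ be symmetric with $\Vert H\Vert^2\leq32$, and put $s_H(\xi)=(\xi^\top H\xi-\operatorname{tr}H)/2$. Let $\Lambda$ be the density of $N(0,I+\eta H)$ relative to $P_0=N(0,I)$. Then $\int(\Lambda-1-\eta s_H)^2\,dP_0=O(\eta^4)$ as $\eta\to0$, uniformly in $H$ and in the dimension.
\end{lemma}

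\begin{proof}
(i) Lemma 2.1 of GNZ bounds the Hellinger distance by $C_M\Vert A-B\Vert$ when $\Vert A-B\Vert\leq\epsilon_M$, for some $\epsilon_M>0$. This implies the claim in that range, and outside it the claim is trivial.

(ii) With expectations under $P_0$, diagonalizing $H$ gives
\[
\E\Lambda^2=\det(I-\eta^2H^2)^{-1/2},\qquad\E\Lambda s_H=\tfrac\eta2\Vert H\Vert^2,\qquad\E s_H^2=\tfrac12\Vert H\Vert^2 .
\]
The integral therefore equals $\det(I-\eta^2H^2)^{-1/2}-1-\eta^2\Vert H\Vert^2/2$. Its first term is $\exp(\eta^2\Vert H\Vert^2/2+O(\eta^4))$, which proves the claim.
\end{proof}

\subsection{Convolution roots}

\begin{lemma}\label{lem-closed}
The class of $\ell$-divisible laws is closed under affine maps, under weak limits, and under exponential tilting whenever the normalizing constant is finite. If such a law is carried by a closed cone, then so is every root.
\end{lemma}

\begin{proof}
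Linear maps and tilts can be applied to the root, and a shift can be divided by $\ell$. For i.i.d.\ real variables $U_1,\ldots,U_\ell$ we have $P(U_1>x)^\ell\leq P(\sum U_i>\ell x)$, and similarly for the lower tail. So the roots of a tight sequence are tight, and any of their limit points is a root of the limit. Finally, if $x$ lies in the support of a root, then $\ell x$ lies in the support of its $\ell$-th power.
\end{proof}

\subsection{Periodic Besov balls}

\begin{lemma}\label{lem-besov}
(i) If $\alpha>1/p$ and $0<s<\min(1,\alpha-1/p)$, then the functions in $\Sigma^\alpha_{p,q}$ have periodic versions with modulus of continuity at most $Cu^s$.

(ii) If $\alpha>\max(1/p,1/2)$, then $\alpha':=\alpha-(1/p-1/2)_+>1/2$, and $\sum_{h\geq L}\gamma_f^2(h)\leq CL^{-2\alpha'}$ for $L\geq1$ and $f\in\Sigma^\alpha_{p,q}$. In particular, (\ref{gnz}) holds.
\end{lemma}

\begin{proof}
Let $T_l$ be a best $L_p$-approximation to $f$ of degree less than $2^l$. Then $\Vert T_{l+1}-T_l\Vert_p\leq2R\,2^{-l\alpha}$. Nikol'skii's inequality states that $\Vert T\Vert_r\leq CL^{(1/p-1/r)_+}\Vert T\Vert_p$ for trigonometric polynomials of degree at most $L$. Summing over $l$, we get
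\[
e_L(f)_r\leq CL^{-\alpha+(1/p-1/r)_+}
\]
whenever the exponent is negative. For $r=2$, this gives (ii) by Parseval's identity, with any $s\in(1/2,\alpha')$ in (\ref{gnz}). For $r=\infty$, it gives (i) by Bernstein's inverse theorem, according to which $e_L(f)_\infty\leq CL^{-s}$ with $0<s<1$ implies a H\"older bound of order $s$. Both classical facts are in DeVore and Lorentz (1993), Chapters 4 and 7.
\end{proof}

\end{document}
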